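\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage,times}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{infprob}[theorem]{Informal Problem}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{Differentially Private Coordinated Weighted Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted samples of related datasets are often \emph{coordinated}: a single random seed decides whether a key enters each of them. Cohen, Geri, Sarl\'os, and Stemmer showed how to post-process one weighted sample into a differentially private sample with optimal reporting probabilities and maximum separation of frequencies. They left coordinated samples for future work, and their sanitizer is not private even on two of them.

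We extend their theorem to any number $T$ of coordinated samples and any non-decreasing sampling probabilities. The samples are sanitized without communication, their joint release is $(\eps,\delta)$-differentially private, and each has maximum separation. Apart from keys whose sampling probability is of order $\delta$, the reporting probabilities are simultaneously optimal up to a factor $1-\eta$ and a frequency shift of $O(1+\eps^{-1}\log(2/\eta))$. The shift does not depend on $T$, $\delta$, or the sampling scheme, and a shift of this order is necessary for every $T\ge2$ when $\eta$ and $\delta$ are small. For sampling proportional to size we determine the price of coordination, in the limit of low sampling rates, to within a factor $1+O(\eps)$: a key needs $\frac1{2\eps}\sum_{k=1}^{T-1}1/\min\{k,T-k\}$ additional elements. Reducing to the single-sample theorem costs about $\eps^{-1}\ln(1/\delta)$.
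\end{abstract}

\section{Introduction}

Weighted samples summarize large collections of elements with keys, such as search requests and their query strings. The data often comes in several parts, one for each day or location, and the questions of interest compare the parts. For this reason the parts are commonly sampled with shared randomness. Similar datasets then have similar samples, and statistics of several datasets can be estimated much more accurately than from independent samples~\cite{BEJ,CKS}. We study how to release such \emph{coordinated} samples under differential privacy (DP)~\cite{DMNS}.

The setting is as follows. There are $T$ \emph{sites}, and key $x$ has frequency $w^t_x$ in the dataset of site $t$. A sampling scheme is a sequence $0=q_0\le q_1\le\cdots\le1$. Each key has one uniform seed $u_x$, and the sample $S^t$ contains $(x,w^t_x)$ when $u_x<q_{w^t_x}$. The rest of the data is discarded.

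For $T=1$ the problem was solved by the \emph{private weighted sampling} (PWS) method of Cohen, Geri, Sarl\'os, and Stemmer. Their main theorem~\cite[Theorem~5.1]{CGSS} gives a sanitizer that (1)~reports each key with the largest possible probability, (2)~is $(\eps,\delta)$-DP, and (3)~separates the sanitized values of different frequencies as much as privacy allows. They proposed coordinated samples as a direction for future work.

\begin{infprob}
Sanitize $T$ coordinated samples, each at its own site, so that all of them can be published together. Keep as many of the sampled keys as possible, and preserve as much information on their frequencies as possible.
\end{infprob}

Running PWS at every site does not work. PWS counts the randomness of the seed toward privacy, and a second sample can expose the seed. A safe baseline is to run PWS conditionally on the seed. For sampling proportional to size, this reports a key as though it had about $\eps^{-1}\ln(1/\delta)$ fewer elements (Section~\ref{baseline:sec}). We show that for fixed $T$ this dependence on $\delta$ can be removed.

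\subsection{Our Contributions}

\paragraph{An upper bound on reporting for every $T$.}
We give an explicit sequence $(U_i)$ that bounds the probability of reporting a key of frequency $i$ (Lemma~\ref{upper:lem}). Up to a shift of $\lceil\eps^{-1}\ln2\rceil$, the bound holds even for a central sanitizer that sees all the data and releases only keys.

\paragraph{A matching sanitizer with maximum separation.}
Our main result, Theorem~\ref{main:thm}, is a sanitizer for any $T$ and any $(q_i)$. It has properties (2) and (3) exactly, with the same $(\eps,\delta)$ for the joint release. It reports a key of frequency $i+\Delta$ with probability at least $(1-\eta)U_i$, where $\Delta=O(1+\eps^{-1}\log(2/\eta))$. The guarantee excludes frequencies with $q_i<10\delta/(\eta(1-e^{-\eps}))$. A variant covers those as well and has property (3) up to an additive $\delta$ (Theorem~\ref{variant:thm}).

\paragraph{Exact optimality is special to one sample.}
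PWS is optimal at all frequencies at once. For every $T\ge2$ there are schemes for which no sanitizer has this property, and coming within a factor $1-\eta$ of every competitor requires a shift of $\eps^{-1}\ln(1/\eta)-O(1+1/\eps)$ (Theorem~\ref{noopt:thm}). So the slack in our version of property (1) is of the right order.

\paragraph{The price of coordination.}
For sampling proportional to size we remove the factor $1-\eta$ and find the leading constant of the optimal delay (Theorem~\ref{pps:thm}). The delay is $1/(2\eps)$ for two samples, $1/\eps$ for three, and $(\ln T+O(1))/\eps$ in general.

\section{Related Work}

The closest work is~\cite{CGSS}, from which we take the objectives and the notion of maximum separation. Without sampling, the optimal reporting probabilities were found independently by Desfontaines et al.~\cite{DVGM} and were extended to approximate R\'enyi DP by Harrison and Manurangsi~\cite{HM}. Users who contribute several keys are treated in~\cite{Gopi,Dick}. None of these results concerns samples that share their seeds. One can also sanitize the full data and then sample it~\cite{CPST}, but this is not possible when only the samples were kept.

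The same difficulty is known for distinct counting. A sketch built with a secret hash function can be private with little or no noise~\cite{SST,DTT}. Hehir, Ting, and Cormode~\cite{HTC} point out that this guarantee breaks when the hash function is reused, and they add enough noise to make it public. Other noisy hash-based sketches appear in~\cite{PS,LL}. We keep the seeds secret and quantify the cost of using them $T$ times.

Our constructions use the geometric noise of Ghosh, Roughgarden, and Sundararajan~\cite{GRS} and the noisy thresholding of Korolova et al.~\cite{KKMN}. The correlated noise in Theorem~\ref{pps:thm} is a variant of the $K$-norm mechanism of Hardt and Talwar~\cite{HT}.

\section{Preliminaries}

\subsection{Coordinated Weighted Sampling}

The seeds $u_x$ are uniform on $[0,1)$ and independent across keys. Two standard schemes with rate $\tau>0$ are probability proportional to size (PPS), where $q_i=\min\{1,\tau i\}$, and ppswor, where $q_i=1-e^{-\tau i}$. Sections~\ref{keys:sec} and~\ref{freq:sec} allow any non-decreasing $(q_i)$ with $q_0=0$.

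\subsection{Differential Privacy}

Two inputs are neighbors if they differ by one element at one site. A mechanism is $(\eps,\delta)$-DP if its output distributions $P,P'$ on any two neighbors satisfy $P'(E)\le e^\eps P(E)+\delta$ for every event $E$. We fix $\eps>0$ and $\delta\in(0,1)$ and write
\[
\alpha:=e^{-\eps},\qquad b:=\frac{\delta}{e^\eps-1}.
\]
The DP inequality says that $P'(E)+b\le e^\eps(P(E)+b)$. Hence inputs that differ by $d$ elements satisfy
\begin{equation}\label{group:eq}
P'(E)+b\le e^{\eps d}\,(P(E)+b).
\end{equation}
A \emph{two-sided geometric} variable $Z$ has $\Pr[Z=n]=\frac{1-\alpha}{1+\alpha}\alpha^{|n|}$ for $n\in\mathbb Z$. It satisfies $\Pr[Z\ge n]\le\alpha^n$ for all $n$. It is distributed as $G-G'$, where $G,G'$ are independent nonnegative integer variables with $\Pr[G\ge n]=\Pr[G'\ge n]=\alpha^n$ for $n\ge0$.

\subsection{Private Coordinated Samples}

In a \emph{sanitizer}, site $t$ reports some of the keys of $S^t$, possibly with sanitized frequencies. It uses only $S^t$, the seeds, and additional randomness shared by the sites. Like the seeds in~\cite{CGSS}, all of this randomness is hidden from the recipients of the output. Privacy is required of the \emph{joint} output of the $T$ sites. A \emph{central} sanitizer may read all the datasets, but must still report for site $t$ only keys of $S^t$.

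The \emph{reporting probability} $\rho_i$ is the infimum, over sites $t$, keys $x$, and inputs with $w^t_x=i$, of the probability that site $t$ reports $x$. For $T=1$ the optimum is given by $\pi_0=0$ and
\begin{equation}\label{pi:eq}
\pi_i=\min\{q_i,\ e^\eps\pi_{i-1}+\delta,\ 1-\alpha(1-\pi_{i-1}-\delta)\}
\end{equation}
\cite[Lemma~4.1]{CGSS}. We write $\pi^*_i$ for this sequence when $q_i=1$ for all $i\ge1$.

We will describe sanitizers without reference to seeds. A \emph{rule} consists of a random variable $\omega$ and a map that, given $\omega$, assigns an output to each site and frequency. The output is a sanitized frequency or ``not reported''. The rule is \emph{monotone} if, for every $\omega$, a site that reports at frequency $i$ also reports at $i+1$.

\begin{lemma}\label{couple:lem}
Suppose that a monotone rule satisfies
\begin{equation}\label{real:eq}
\Pr[\text{some site reports at frequency }j]\le q_j\qquad\text{for all }j\ge0.
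\end{equation}
Then some sanitizer has the same joint output distribution as the rule applied to the full datasets, with an independent copy of $\omega$ for each key.
\end{lemma}
\begin{proof}
Let $N(\omega)\le\infty$ be the least frequency at which some site reports. For a key $x$ let $N_x=\min\{j:u_x<\Pr[N\le j]\}$, with $\min\emptyset=\infty$. This has the distribution of $N$. The sites use their shared randomness to draw $\omega_x$ from the distribution of $\omega$ conditioned on $N=N_x$, so $\omega_x$ is distributed as $\omega$. If the rule reports $x$ at site $t$, then $N_x\le w^t_x$, and so $u_x<q_{w^t_x}$ by~\eqref{real:eq}. The site therefore needs to apply the rule only to its sampled keys.
\end{proof}

\section{Sanitized Keys}\label{keys:sec}

When a key has frequency $j$ at all sites, the $T$ events ``only site $t$ reports it'' must share a probability of $q_j$. Privacy limits how fast the least likely of them can grow when its site gains elements. This leads to the sequence
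\begin{equation}\label{U:eq}
U_i:=\min_{0\le j\le i}\Big\{q_j+\big(e^{\eps(i-j)}-1\big)\Big(\frac{q_j}{T}+b\Big)\Big\}.
\end{equation}
The proofs for this section are in Appendix~\ref{keysproof:sec}.

\begin{lemma}\label{upper:lem}
Every $(\eps,\delta)$-DP sanitizer has $\rho_i\le\min\{\pi_i,U_i\}$. Every $(\eps,\delta)$-DP central sanitizer has $\rho_i\le U_{i+\lceil\eps^{-1}\ln2\rceil}$.
\end{lemma}

For $T=1$ we have $U_i=\min\{q_i,e^\eps U_{i-1}+\delta\}\ge\pi_i$, and the first bound is the PWS optimum.

\subsection{Structure and Properties of $(U_i)$}

The fastest growth that privacy allows is $b(e^{\eps i}-1)$. We measure how far $U_i$ has fallen behind it by the \emph{lag}
\[
\lambda_i:=\eps i-\ln(1+U_i/b),\qquad\text{so that}\qquad U_i+b=b\,e^{\eps i-\lambda_i}.
\]

\begin{lemma}\label{lag:lem}
The sequences $(U_i)$ and $(\lambda_i)$ are non-decreasing. Moreover, $U_i\le q_i$, $0\le\lambda_i\le\eps i$, and $\lambda_i\to\infty$.
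\end{lemma}

The nonempty sets $I_k:=\{i\ge1:\lfloor\lambda_i\rfloor=k\}$ therefore partition the positive integers into finite intervals. We call them \emph{blocks} and write $n_k:=\max I_k$.

With several samples, reporting more at one frequency can force a sanitizer to report less at another.

\begin{theorem}\label{noopt:thm}
Let $T\ge2$, $0<\eta\le1/4$, and $b\le\eta/(4T)$. There is a sampling scheme with the following property. Suppose that an $(\eps,\delta)$-DP sanitizer, possibly central, and an integer $\Delta\ge0$ satisfy $\rho_{i+\Delta}\ge(1-\eta)\rho'_i$ for all $i$ and for the reporting probabilities $\rho'$ of every $(\eps,\delta)$-DP sanitizer. Then
\[
\Delta\ge\frac{\ln(1/\eta)-19}{\eps}-5.
\]
\end{theorem}

\section{Sanitized Keys and Frequencies}\label{freq:sec}

Consider a rule that treats the sites alike, and let $S_i(z)$ be the probability that a given site reports a key of frequency $i$ with a value of at least $z$. Applying DP to the values above $z$ and to the values below $z$ gives
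\begin{equation}\label{sep:eq}
S_i(z)\le\min\big\{\rho_i,\ \ e^\eps S_{i-1}(z)+\delta,\ \ \rho_i-\alpha\big(\rho_{i-1}-S_{i-1}(z)-\delta\big)\big\}.
\end{equation}
Equality means that, given $\rho_i$ and the distribution for frequency $i-1$, the distribution for frequency $i$ lies as far to the right as possible. This is the \emph{maximum separation} property of~\cite{CGSS}.

Algorithm~\ref{main:alg} compares independent noisy frequencies with a shared random threshold $c$. The threshold takes at most one value per block. This costs a shift of only $O(1+1/\eps)$, and it lets us bound the chance of crossing a distant threshold by a geometric series. The algorithm then trims probability at most $b$ from each end of the output distribution, which is how it spends $\delta$.

\begin{algorithm}[t]
\caption{Rule for Coordinated Samples}\label{main:alg}
\DontPrintSemicolon
\KwIn{$(\eps,\delta)$, $(q_i)$, $T$, and $\eta\in(0,1)$}
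$\theta\gets\eta/5$;\quad $\mu\gets2e^\eps b/\theta$;\quad $r\gets\lceil\eps^{-1}\ln(16/\theta^2)\rceil$\;
\BlankLine
\textbf{Shared threshold:}\;
Draw $v$ uniformly from $(0,1+2\theta)$\;
$X\gets\min\{i\ge1:U_i\ge\max\{v,\mu\}\}$\;
$c\gets n_k+r$, where $I_k$ contains $X$ (if $X=\infty$, then $c=\infty$ and no site reports)\;
\BlankLine
\textbf{Tables (independent of the data and of $v$):}\;
$c_0\gets$ the least possible value of $c$\;
$g_i(z)\gets(1-\theta)\Pr[c\le z]\,\frac{1-\alpha}{1+\alpha}\,\alpha^{|\lfloor z\rfloor-i|}$\;
$\hi_i\gets\min\{z\ge c_0:\int_z^\infty g_i\le b\}$\;
$\lo_i\gets\min\{z\ge c_0:\int_{c_0}^z g_i\ge b_i\}$, where $b_i=b\,(1-\alpha^{\max\{0,\,i-c_0\}})$\;
\BlankLine
\textbf{Site $t$, at frequency $i$:}\;
Draw independently a two-sided geometric $Z_t$, a uniform $\zeta_t\in[0,1)$, and a coin with heads probability $1-\theta$\;
$Y\gets i+Z_t+\zeta_t$\;
Report $Y$ if the coin is heads and $\max\{c,\lo_i\}\le Y<\hi_i$\;
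\end{algorithm}

\begin{theorem}\label{main:thm}
Let $T\ge1$, let $(q_i)$ be non-decreasing, let $\eta\in(0,1)$, and put $\Delta=\lceil\frac4\eps\ln\frac{20}\eta\rceil+3$. The rule of Algorithm~\ref{main:alg} satisfies:
\begin{enumerate}
\item It is realized by a sanitizer of the $T$ coordinated samples, and
\[
\rho_{i+\Delta}\ge(1-\eta)\,U_i\qquad\text{whenever}\quad q_i\ge\mu=\frac{10\,\delta}{\eta(1-e^{-\eps})}.
\]
\item The joint output of the $T$ sites is $(\eps,\delta)$-DP.
\item Maximum separation: \eqref{sep:eq} holds with equality for all $i\ge1$ and all $z$ with $S_{i-1}(z)>0$.
\end{enumerate}
\end{theorem}

When $q_1\ge\mu$, the first property covers every frequency. Smaller sampling probabilities can be covered at a small cost in separation.

\begin{theorem}\label{variant:thm}
With the same parameters, there is an $(\eps,\delta)$-DP sanitizer with $\rho_{i+\Delta}\ge(1-\eta)U_i$ for all $i$, for which the two sides of~\eqref{sep:eq} differ by at most $\delta$ for all $i\ge1$ and all $z$.
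\end{theorem}

Both theorems are proved in Appendix~\ref{freqproof:sec}. We have not optimized the constants in $\Delta$.

\section{Performance Analysis}

We now consider PPS sampling, where much more precise bounds are possible. A sanitizer has \emph{delay} $s\ge0$ on a range of frequencies $i\le1/\tau$ if $\rho_i\ge\tau(i-s)$ throughout the range. As in~\cite{CGSS}, let
\[
L:=\frac1\eps\ln\frac{e^\eps-1+2\delta}{\delta(e^\eps+1)}.
\]

\subsection{The Single-Sample Baseline}\label{baseline:sec}

In this subsection we take $L$ to be an integer. PWS has $\pi_i=q_i$ at all but at most $2L+1$ frequencies~\cite[Lemma~4.3]{CGSS}. Suppose this equality holds at $i$ and at $i+1\le1/\tau$, and run PWS at two sites. The event that only the first site reports the key has probability $0$ at frequencies $(i,i)$ and probability $\tau$ at $(i+1,i)$. If $\tau>\delta$, the release is not $(\eps',\delta)$-DP for any $\eps'$.

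The safe baseline computes $M=\min\{j:u_x<q_j\}$ and runs PWS without sampling on the frequency $w^t_x-M+1$, independently at each site. It is private even given the seeds, and
\begin{equation}\label{baseline:eq}
\rho_i=\sum_{j=1}^i(q_j-q_{j-1})\,\pi^*_{i-j+1}.
\end{equation}
The increments of $\pi^*$ form a symmetric distribution on $\{1,\dots,2L+1\}$~\cite[Lemma~5.2]{CGSS}. For PPS this gives $\rho_i=\tau(i-L)$ when $2L+1\le i\le1/\tau$, so the delay is $L$.

\subsection{Reporting Probabilities with PPS Sampling}

Define
\[
\sigma_T:=\frac12\sum_{k=1}^{T-1}\frac1{\min\{k,T-k\}}=\ln T+O(1).
\]
The first values are $\sigma_1=0$, $\sigma_2=1/2$, $\sigma_3=1$, and $\sigma_4=5/4$. The following theorem is proved in Appendix~\ref{ppsproof:sec}.

\begin{theorem}\label{pps:thm}
Consider $T$ coordinated PPS samples.
\begin{enumerate}
\item There is an $(\eps,\delta)$-DP sanitizer with delay $(1+\ln T)/\eps$ on $[4\lceil L\rceil,\,1/\tau-\lceil L\rceil]$. It reports frequencies with independent truncated geometric noise.
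\item For every $\xi>0$ there is an $(\eps,\delta)$-DP sanitizer with delay $\sigma_T/\eps+\xi$ on $[4B,\,1/\tau-B]$. Here $B=O(\ln(2/\delta))$, with a constant that depends only on $T$, $\eps$, and $\xi$.
\item If an $(\eps,\delta)$-DP sanitizer has delay $s$ on $W+1\ge2$ consecutive frequencies, then
\[
s+\frac12\ge\frac{\sigma_T}{e^\eps-1}\Big(1-\frac{T\delta}{\tau}-\frac{2s}{W}\Big).
\]
\end{enumerate}
\end{theorem}

Fix $T\ge2$ and $\eps$, and let $\tau\to0$ with $\delta/\tau\to0$ and $\tau\ln(1/\delta)\to0$; an example is $\delta=\tau^2$. The range in the second part then contains almost all frequencies up to $1/\tau$. In the limit, the best delay on such a range lies between
\[
\frac{\sigma_T}{e^\eps-1}-\frac12\qquad\text{and}\qquad\frac{\sigma_T}{\eps},
\]
while the delay of the baseline tends to infinity. For small $\eps$ the two bounds agree up to a factor $1+O(\eps)$, uniformly in $T$.

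\section*{Conclusion}

Coordinated weighted samples can be sanitized locally, with maximum separation and nearly optimal reporting, under the privacy parameters of a single sample. The coefficient of $\eps^{-1}\ln(1/\eta)$ in the shift for general schemes lies between $1$ and $4$, and we leave its value open. It would also be useful to treat coordinated bottom-$k$ samples, whose sampling rates depend on the data.

\appendix

\section{Proofs: Sanitized Keys}\label{keysproof:sec}

In all impossibility proofs the input contains a single key.

\begin{proof}[Proof of Lemma~\ref{upper:lem}]
Vary the frequency at one site and fix the others. The probabilities that this site reports obey the three upper bounds in~\eqref{pi:eq}, so $\rho_i\le\pi_i$ by induction.

Fix $j\le i$ and give the key frequency $j$ at every site. The events $E_t$ that only site $t$ reports are disjoint, and each implies $u_x<q_j$. Choose $t$ with $p:=\Pr[E_t]\le q_j/T$. The probability that a site other than $t$ reports is at most $q_j-p$.

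Now raise the frequency at site $t$ to $i$. The outputs of the other sites are unaffected, and by~\eqref{group:eq} the probability of $E_t$ becomes at most $e^{\eps(i-j)}(p+b)-b$. If site $t$ reports, then either $E_t$ occurs or another site reports. Hence
\[
\rho_i\le q_j+(e^{\eps(i-j)}-1)(p+b),
\]
which gives $\rho_i\le U_i$.

For a central sanitizer the other outputs may change. The probability that another site reports is still at most $q_j$, so
\begin{equation}\label{central:eq}
\rho_i\le q_j+e^{\eps(i-j)}(p+b).
\end{equation}
With $m=\lceil\eps^{-1}\ln2\rceil$ we have $e^{\eps(i-j)}\le e^{\eps(i+m-j)}-1$. So $\rho_i$ is at most each term with $j\le i$ in the minimum that defines $U_{i+m}$. The terms with $j>i$ are at least $q_i\ge\rho_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lag:lem}]
The term $j=i$ in~\eqref{U:eq} gives $U_i\le q_i$. In passing from $i-1$ to $i$, the existing terms increase and the new term is $q_i\ge U_{i-1}$. So $(U_i)$ is non-decreasing. From
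\[
U_i+b=\min_{j\le i}\big\{(1-1/T)\,q_j+e^{\eps(i-j)}(q_j/T+b)\big\}
\]
we get $U_i+b\le e^\eps(U_{i-1}+b)$, that is, $\lambda_i\ge\lambda_{i-1}$. The remaining claims follow from $\lambda_0=0$ and $0\le U_i\le1$.
\end{proof}

The next proof uses Theorem~\ref{variant:thm}, which is proved independently in Appendix~\ref{freqproof:sec}.

\begin{proof}[Proof of Theorem~\ref{noopt:thm}]
Let $q_i=1/8$ for $1\le i\le N$ and $q_i=1$ for $i>N$, where $N$ is large in terms of $\eps$, $\delta$, and $\eta$. We may assume $\Delta\le\eps^{-1}\ln(1/\eta)$. We compare the given sanitizer with two others.

The first is the baseline~\eqref{baseline:eq}. Since $\pi^*_i=1$ for large $i$, it has $\rho'_{N-\Delta}=1/8$. Hence $\rho_N\ge(1-\eta)/8$. When all frequencies equal $N$, the expected number of sites that sample the key and do not report it is thus at most $T\eta/8$. On each event $E_t$ there are $T-1$ such sites. So some $t$ has $p=\Pr[E_t]\le\eta/(8(T-1))\le\eta/(4T)$, and~\eqref{central:eq} gives
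\begin{equation}\label{slow:eq}
\rho_{N+d}\le\frac18+e^{\eps d}\,\frac{\eta}{2T}\qquad(d\ge0).
\end{equation}

Let $d_0=\lceil\eps^{-1}\ln(4T)\rceil$. Every term in the definition of $U_{N+d_0}$ is at least $1/2$. For $j=0$ this holds because $N$ is large. For $1\le j\le N$ the term is at least $e^{\eps d_0}/(8T)$, and for $j>N$ it is at least $1$.

The second competitor is the sanitizer of Theorem~\ref{variant:thm} with accuracy parameter $1/2$. Its shift is $\Delta_0\le4\eps^{-1}\ln40+4$, and $\rho'_{N+d_0+\Delta_0}\ge1/4$. Hence $\rho_{N+d_0+\Delta_0+\Delta}\ge3/16$. By~\eqref{slow:eq} and $e^{\eps d_0}\le4Te^\eps$,
\[
e^{\eps(1+\Delta_0+\Delta)}\ge\frac1{32\eta}.
\]
The theorem follows because $\ln32+4\ln40<19$.
\end{proof}

\section{Proofs: Sanitized Keys and Frequencies}\label{freqproof:sec}

\subsection{The Shared Threshold}

The two lemmas of this subsection hold for any $\mu\ge0$ in the definition of $X$. Note that $\theta<1/5$, and that $\Pr[X\le i]$ equals $U_i/(1+2\theta)$ if $U_i\ge\mu$ and is $0$ otherwise. Let $\kappa$ be the index of the block that contains $X$, and let $Z$ be an independent two-sided geometric variable. By Lemma~\ref{lag:lem},
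\begin{equation}\label{block:eq}
\kappa/\eps\le X\quad\text{when }X<\infty,\qquad\text{and}\qquad\Pr[X\le n_k]\le U_{n_k}+b\le b\,e^{\eps n_k-k}.
\end{equation}

\begin{lemma}\label{reach:lem}
If $U_i\ge\mu$ and the integer $n$ is at least $i+r+\lceil1/\eps\rceil+\lfloor\eps^{-1}\ln(1/\theta)\rfloor$, then
\[
\Pr[\,n+Z\ge c\ \text{ and }\ n\ge r+\kappa/\eps\,]\ge\frac{1-\theta}{1+2\theta}\,U_i.
\]
\end{lemma}
\begin{proof}
Consider a block $I_k$ of positive probability. The lag varies by less than $1$ within it, so for $j\in I_k$,
\[
\Pr[X\le j\mid X\in I_k]\le\frac{\Pr[X\le j]}{\Pr[X\le n_k]}\le\frac{U_j}{U_{n_k}}\le\frac{U_j+b}{U_{n_k}+b}\le e\,\alpha^{n_k-j}.
\]
Write $Z=G-G'$ and $m=\lceil1/\eps\rceil$. It follows that for every integer $j$,
\[
\Pr[X+m\le j\mid X\in I_k]\le\min\{1,\alpha^{n_k-j}\}=\Pr[n_k-G\le j].
\]
The event in the lemma depends only on $(\kappa,G,G')$. Keeping the distribution of this triple, we may therefore couple $G$ with $X$ so that $n_\kappa-G\le X+m$ whenever $X<\infty$, with $G'$ independent of both. Then $c-Z\le X+m+r+G'$. Together with~\eqref{block:eq}, this shows that the event holds if $X\le i$ and $G'\le\lfloor\eps^{-1}\ln(1/\theta)\rfloor$. These independent conditions have probabilities $U_i/(1+2\theta)$ and at least $1-\theta$.
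\end{proof}

\begin{lemma}\label{tail:lem}
Fix $j\ge0$ and let $\beta=q_j/T+b$. Call a block $I_k$ \emph{heavy} if $U_{n_k}>(1+\theta)q_j$, and \emph{light} otherwise.
\begin{enumerate}
\item The probability that $X$ lies in a light block is at most $(1-2\theta/3)\,q_j$.
\item Every heavy block satisfies $b\,e^{\eps j-k}\le e(1+1/\theta)\beta$.
\item If $I_{k_0}$ is the first heavy block and $z_0=n_{k_0}+r$, then $\Pr[j+Z\ge\max\{c,z_0\}]\le\theta\beta/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $X$ lies in a light block, then $v\le U_X\le(1+\theta)q_j$. The first claim follows from $\frac{1+\theta}{1+2\theta}\le1-\frac{2\theta}3$.

Let $I_k$ be heavy. Then $n_k>j$, since $U_j\le q_j$. By heaviness and~\eqref{U:eq},
\[
\frac{\theta}{1+\theta}\,(U_{n_k}+b)\le U_{n_k}-q_j+b\le e^{\eps(n_k-j)}\beta.
\]
The second claim follows because $U_{n_k}+b\ge b\,e^{\eps n_k-k-1}$.

The finite values of $\max\{c,z_0\}$ have the form $n_k+r$ with $k\ge k_0$, and each has probability at most $\Pr[X\le n_k]$. By~\eqref{block:eq} and the second claim, the probability in the third claim is at most
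\[
\alpha^r\sum_{k\ge k_0}b\,e^{\eps j-k}\le\frac{\theta^2}{16}\cdot\frac{e^2}{e-1}\Big(1+\frac1\theta\Big)\beta\le\frac{\theta\beta}3.\qedhere
\]
\end{proof}

\subsection{Trimming}

We now take $\mu=2e^\eps b/\theta$, as in the algorithm. Put $d=\lceil\eps^{-1}\ln(3/\theta)\rceil$. Then
\begin{equation}\label{warm:eq}
q_i\ge\mu\quad\Longrightarrow\quad U_{i+d}\ge\mu.
\end{equation}
Indeed, the terms of $U_{i+d}$ with $j\ge i$ are at least $q_i$, and those with $j<i$ are at least $(e^{\eps(d+1)}-1)b\ge\mu$. If $(U_i)$ never reaches $\mu$, nothing is reported and Theorem~\ref{main:thm} holds trivially. We therefore assume $c_0<\infty$.

Let $\nu:=\Pr[c=c_0]$. Since $\nu\ge\mu/(1+2\theta)\ge\mu/2$,
\begin{equation}\label{atom:eq}
\nu\ge\frac{e^\eps b}{\theta}=\frac{\delta}{\theta(1-\alpha)},\qquad\text{and hence}\qquad(1-\theta)\,\nu\,\frac{\alpha}{1+\alpha}\ge b.
\end{equation}
The reported values at frequency $i$ have density $g_i$ restricted to $[\lo_i,\hi_i)$. The function $g_i$ is positive exactly on $[c_0,\infty)$, and its definition gives
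\begin{equation}\label{ratio:eq}
g_i(z)=\begin{cases}\alpha\,g_{i-1}(z)&z<i,\\ e^\eps g_{i-1}(z)&z\ge i,\end{cases}
\qquad\qquad g_i(z+1)\ge g_{i-1}(z).
\end{equation}

\begin{lemma}\label{window:lem}
Let $i\ge1$.
\begin{enumerate}
\item $\hi_{i-1}\le\hi_i$ and $\int_{\hi_{i-1}}^{\hi_i}g_i\le\delta$.
\item If $i\le c_0$, then $\lo_{i-1}=\lo_i=c_0$. If $i>c_0$, then $\lo_i$ exists, $\lo_{i-1}\le\lo_i\le\lo_{i-1}+1\le i$, and $\int_{\lo_{i-1}}^{\lo_i}g_{i-1}=\delta$.
\item The rule is monotone.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{ratio:eq}, $\int_z^\infty g_i\ge\int_{z+1}^\infty g_i\ge\int_z^\infty g_{i-1}$, so $\hi_i\ge\hi_{i-1}$. If the inequality is strict, then $\int_{\hi_i}^\infty g_i=b$, while $\int_{\hi_{i-1}}^\infty g_i\le e^\eps b=b+\delta$. This proves the first claim.

For $i\le c_0$ we have $b_i=0$. For $i>c_0$ we use induction, starting from $\lo_{c_0}=c_0$. Split off the interval $[c_0,c_0+1)$ and apply~\eqref{ratio:eq} and~\eqref{atom:eq}:
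\[
\int_{c_0}^{\lo_{i-1}+1}g_i\ \ge\ (1-\theta)\,\nu\,\frac{1-\alpha}{1+\alpha}\,\alpha^{i-c_0}+b_{i-1}\ \ge\ b(1-\alpha)\alpha^{i-1-c_0}+b_{i-1}=b_i.
\]
Thus $\lo_i\le\lo_{i-1}+1\le i$. By~\eqref{ratio:eq} again, $\int_{c_0}^{\lo_i}g_{i-1}=e^\eps b_i=b_{i-1}+\delta$. This proves the second claim.

Finally, suppose a site reports $Y$ at frequency $i-1$. With the same randomness, its value at frequency $i$ is $Y+1\ge\max\{c,\lo_i\}$. Also $\int_{Y+1}^\infty g_i\ge\int_Y^\infty g_{i-1}>b$, so $Y+1<\hi_i$.
\end{proof}

\subsection{The Main Theorems}

\begin{proof}[Proof of Theorem~\ref{main:thm}]
\emph{Realizability.} Fix $j$ and use the notation of Lemma~\ref{tail:lem}. If $X$ lies in a heavy block, every reported value is at least $z_0$. By the definition of $\hi_j$, a given site reports such a value at frequency $j$ with probability at most
\[
\max\Big\{0,\int_{z_0}^\infty g_j-b\Big\}\le\max\Big\{0,\frac{\theta\beta}3-b\Big\}\le\frac{\theta q_j}{3T}.
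\]
Summing over the sites and adding the light blocks gives at most $\theta q_j/3+(1-2\theta/3)q_j\le q_j$. So~\eqref{real:eq} holds and Lemma~\ref{couple:lem} applies.

\emph{Reporting probabilities.} Let $q_i\ge\mu$. By~\eqref{warm:eq}, $U_{i+d}\ge\mu$, and in particular $2b\le\theta U_{i+d}$. We have
\[
d+r+\lceil1/\eps\rceil+\lfloor\eps^{-1}\ln(1/\theta)\rfloor\le\eps^{-1}\ln(48e/\theta^4)+3\le\Delta.
\]
Trimming removes probability at most $2b$. Lemma~\ref{reach:lem}, applied at $i+d$, gives
\[
\rho_{i+\Delta}\ge\frac{(1-\theta)^2}{1+2\theta}\,U_{i+d}-2b\ge(1-5\theta)\,U_{i+d}\ge(1-\eta)\,U_i.
\]

\emph{Privacy.} We show privacy even when $c$ is revealed. Different keys are independent, and given $c$ the sites are independent. So it suffices to compare the distributions $P_{i-1}$ and $P_i$ of the pair consisting of $c$ and the output of one site, at frequencies $i-1$ and $i$. Put $J^-=[\lo_{i-1},\lo_i)$ and $J^+=[\hi_{i-1},\hi_i)$.

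A value that can be reported at $i$ but not at $i-1$ lies in $J^+$. Such values have $P_i$-probability at most $\delta$, by Lemma~\ref{window:lem}. A value that can be reported at $i-1$ but not at $i$ lies in $J^-$, and such values have $P_{i-1}$-probability at most $\delta$. On values that can be reported at both frequencies, the densities given $c$ have ratio $e^{\pm\eps}$.

It remains to compare the probabilities $a_{i-1}$ and $a_i$ of not reporting, given $c$. Monotonicity gives $a_i\le a_{i-1}$. Let $Y_i$ be the noisy value at frequency $i$ and let $R_i=[\max\{c,\lo_i\},\hi_i)$. Since $R_i\subseteq R_{i-1}\cup J^+$,
\[
a_i=\theta+(1-\theta)\Pr[Y_i\notin R_i]\ge\theta+(1-\theta)\,\alpha\Pr[Y_{i-1}\notin R_{i-1}]-(1-\theta)\Pr[Y_i\in J^+].
\]
For $z\in J^+$ the factor $\Pr[c\le z]$ in $g_i(z)$ is at least $\nu$. By~\eqref{atom:eq}, the subtracted term is therefore at most $\nu^{-1}\int_{J^+}g_i\le\theta(1-\alpha)$. Hence $a_i\ge\alpha a_{i-1}$, and both DP inequalities follow.

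\emph{Maximum separation.} Let $S_{i-1}(z)>0$. Then $\max\{z,c_0\}<\hi_{i-1}\le\hi_i$, so exactly $b$ is trimmed from the top at both frequencies. If $z\le\lo_i$, then $S_i(z)=\rho_i$. If $z>\lo_i$ and $z\ge i$, then~\eqref{ratio:eq} gives
\[
S_i(z)=\int_z^\infty g_i-b=e^\eps(S_{i-1}(z)+b)-b=e^\eps S_{i-1}(z)+\delta.
\]
If $\lo_i<z<i$, then $i>c_0$, and Lemma~\ref{window:lem} gives
\[
\rho_i-S_i(z)=\alpha\int_{\lo_i}^z g_{i-1}=\alpha\big(\rho_{i-1}-S_{i-1}(z)-\delta\big).
\]
In each case $S_i(z)$ attains one of the three upper bounds in~\eqref{sep:eq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{variant:thm}]
Take $\mu=0$ and omit the coin and the trimming. When $X<\infty$, the sites also share a number $y$, drawn uniformly from $\big(r+(\kappa-1)/\eps,\ r+\kappa/\eps\big]$. By~\eqref{block:eq}, $y\le c$. When $X=\infty$ we set $y=\infty$. At frequency $i$, site $t$ reports $Y=i+Z_t+\zeta_t$ if $i\ge y$ and $Y\ge c$. This rule is monotone, and Lemma~\ref{reach:lem} gives $\rho_{i+\Delta}\ge(1-\eta)U_i$ for all $i$.

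\emph{Realizability.} Fix $j$. If $y>j$ whenever $X$ lies in a heavy block, then~\eqref{real:eq} follows from Lemma~\ref{tail:lem}(1). Otherwise some heavy block has $\eps j-k\ge\eps r-1$, and Lemma~\ref{tail:lem}(2) gives
\[
\beta\ge\frac{16\,b}{e^2\,\theta(1+\theta)}\ge2b.
\]
Thus $\beta\le2q_j/T$. By Lemma~\ref{tail:lem}(3), the heavy blocks contribute at most $T\theta\beta/3\le2\theta q_j/3$ to the left side of~\eqref{real:eq}. The light blocks contribute at most $(1-2\theta/3)q_j$.

\emph{Privacy.} Reveal $(c,y)$ and compare frequencies $i-1$ and $i$ at one site. If $y>i$, nothing is reported in either case. If $y\le i-1$, the output is a fixed function of $Y$, so the two distributions are within a factor $e^\eps$. The remaining case contributes total variation distance $\Pr[i-1<y\le i,\ i+Z\ge c]$. For $y$ in the interval of block $I_k$, inequality~\eqref{block:eq} gives
\[
\Pr[X\in I_k]\,\Pr[i+Z\ge n_k+r]\le b\,e^{\eps(i-r)-k}\le b\,e^{\eps(i-y)}.
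\]
The intervals of different blocks are disjoint and have length $1/\eps$. So the contribution is at most $\int_{i-1}^i\eps b\,e^{\eps(i-y)}\,dy=\delta$.

\emph{Separation.} The reported values have density
\[
f_i(z)=\Pr[y\le i,\ c\le z]\,\frac{1-\alpha}{1+\alpha}\,\alpha^{|\lfloor z\rfloor-i|}.
\]
For $z\ge i$ we have $f_i(z)\ge e^\eps f_{i-1}(z)$. For $z<i$, the condition $c\le z$ implies $y\le c\le i-1$, so $f_i(z)=\alpha f_{i-1}(z)$. Hence $S_i(z)\ge e^\eps S_{i-1}(z)$ for $z\ge i$, and $S_i(z)=\rho_i-\alpha(\rho_{i-1}-S_{i-1}(z))$ for $z<i$. In both cases $S_i(z)$ is within $\delta$ of a bound in~\eqref{sep:eq}.
\end{proof}

\section{Proofs: PPS Sampling}\label{ppsproof:sec}

\subsection{Sanitizers from Additive Noise}

The following lemma applies to every concave scheme, including PPS and ppswor.

\begin{lemma}\label{noise:lem}
Let $q_i=q(i)$, where $q:[0,\infty)\to[0,1]$ is continuous, concave, and non-decreasing with $q(0)=0$. Let $Z\in[-B,B]^T$ be a random vector with mean zero such that $w\mapsto w+Z$ is $(\eps,\delta)$-DP on $\mathbb Z^T$. Put $s=\E\max_tZ_t$. Then there is an $(\eps,\delta)$-DP sanitizer in which site $t$ reports a key of frequency $i\ge4B$ with probability $\E\,q(i+Z_t-s)$.
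\end{lemma}
\begin{proof}
Let $X\in[0,\infty]$ have distribution function $q$ and be independent of $Z$. Site $t$ reports $i+Z_t$ if $i+Z_t\ge\max\{X,2B\}+s$. This rule is monotone, and it is private by post-processing.

If $j-s<B$, no site reports at frequency $j$. Otherwise $j+\max_tZ_t-s$ is always nonnegative, and by Jensen's inequality the probability that some site reports is at most
\[
\E\,q\big(j+\max_tZ_t-s\big)\le q(j).
\]
So Lemma~\ref{couple:lem} applies. Finally, $0\le s\le B$, so $i+Z_t-s\ge2B$ when $i\ge4B$. This gives the stated probability.
\end{proof}

For PPS the probability in the lemma equals $\tau(i-s)$ on $[4B,1/\tau-B]$. It remains to choose noise with a small expected maximum. We write $m_k=\min\{k,T-k\}$. By the symmetry $k\leftrightarrow T-k$,
\begin{equation}\label{sigma:eq}
\sum_{k=1}^{T-1}\frac{k/T}{m_k}=\sum_{k=1}^{T-1}\frac{1-k/T}{m_k}=\sigma_T.
\end{equation}

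\begin{proof}[Proof of Theorem~\ref{pps:thm}, parts 1 and 2]
For part~1, let the $Z_t$ be independent two-sided geometric variables conditioned on $|Z_t|\le\lceil L\rceil$. By the definition of $L$, each extreme value has probability at most $\delta$, so this noise is $(\eps,\delta)$-DP. Each $Z_t$ is stochastically dominated by an exponential variable of rate $\eps$. Hence $s\le\eps^{-1}\sum_{k=1}^T1/k\le(1+\ln T)/\eps$.

For part~2, fix a large $A$ and give $Z$ a density on $\mathbb R^T$ proportional to
\[
f(z)=\exp\Big(-\eps\min_{|a|\le A}\|z-a\mathbf 1\|_1\Big).
\]
Since $\ln f$ is $\eps$-Lipschitz in $\ell_1$, this noise is $(\eps,0)$-DP. By symmetry it has mean zero. So $\E\max_tZ_t=\E D(Z)$, where $D(z)=\max_tz_t-\frac1T\sum_tz_t\ge0$.

Describe $z$ by the order of its coordinates, its median $z_{(\lceil T/2\rceil)}$, and the gaps $\gamma_k=z_{(k+1)}-z_{(k)}$ between consecutive order statistics. For each order, this change of variables preserves volume, and $D(z)=\sum_k(k/T)\gamma_k$. When the median lies in $[-A,A]$, it is a minimizing $a$, and $f(z)=\exp(-\eps\sum_km_k\gamma_k)$. On this region the gaps are thus independent exponential variables with means $1/(\eps m_k)$. Let $C=T!\prod_k(\eps m_k)^{-1}$. By~\eqref{sigma:eq}, the integrals of $f$ and $Df$ over the region are $2AC$ and $2AC\sigma_T/\eps$.

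Outside the region, convexity shows that the minimum is attained at $a=\pm A$. There $f(z)\le e^{-\eps\|z-A\mathbf 1\|_1}+e^{-\eps\|z+A\mathbf 1\|_1}$. As $D$ is invariant under translation along $\mathbf 1$, the integral of $Df$ outside the region is bounded independently of $A$. Hence $\E D(Z)\le\sigma_T/\eps+O(1/A)$. We choose $A$ so that the error is at most $\xi$.

Finally, replace $Z$ by $0$ whenever $\|Z\|_\infty>B$. This keeps the mean at zero and does not increase $\E D(Z)$. Since $f(z)\le e^{\eps AT}e^{-\eps\|z\|_1}$, some $B=O(\ln(2/\delta))$ makes the probability of a replacement at most $\delta/(1+e^\eps)$. The resulting noise is $(\eps,\delta)$-DP, and Lemma~\ref{noise:lem} applies.
\end{proof}

\subsection{A Lower Bound on the Delay}

\begin{proof}[Proof of Theorem~\ref{pps:thm}, part 3]
Let the frequencies be $a,\dots,a+W$. For a real $u=i+\vartheta$ with $\vartheta\in[0,1]$, give each site, independently, frequency $i+1$ with probability $\vartheta$ and frequency $i$ otherwise. Let $K$ be the number of sites that report. Put $p_k(u)=\Pr[K=k]$ and $F_k(u)=\Pr[K\ge k]$. These functions are continuous and piecewise polynomial.

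For an event $E$, let $\partial_tE=\Pr[E\mid w^t=i+1]-\Pr[E\mid w^t=i]$. Then $F_k'=\sum_t\partial_t\{K\ge k\}$. The smaller of the two conditional probabilities is at most $\Pr[E]$, so privacy gives
\[
|\partial_tE|\le(e^\eps-1)\Pr[E]+\delta.
\]
Let $K_{-t}$ count the reporting sites other than $t$. Its distribution does not depend on $w^t$. We have the disjoint unions
\begin{align*}
\{K\ge k\}&=\{K_{-t}\ge k\}\cup\{K=k,\ t\text{ reports}\},\\
\{K\le k\}&=\{K_{-t}\le k-1\}\cup\{K=k,\ t\text{ does not report}\}.
\end{align*}
Applying $\partial_t$ and summing over $t$ gives, for $1\le k\le T-1$,
\[
F_k'\le(e^\eps-1)\,k\,p_k+T\delta,\qquad F_{k+1}'\le(e^\eps-1)(T-k)\,p_k+T\delta.
\]

At the left endpoint, $F_{k+1}(a)\le F_k(a)\le\tau a$. At the right endpoint, the expected number of sites that sample the key and do not report it is at most $T\tau s$. Markov's inequality gives
\[
F_k(a+W)\ge F_{k+1}(a+W)\ge\tau(a+W)-\frac{T\tau s}{T-k}.
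\]
Integrating the differential inequality with the smaller coefficient, we obtain
\[
(e^\eps-1)\,m_k\int_a^{a+W}p_k\ \ge\ \tau W-T\delta W-\frac{T\tau s}{T-k}.
\]
Multiply by $(1-k/T)/m_k$ and sum over $k$. By~\eqref{sigma:eq},
\begin{equation}\label{sum:eq}
(e^\eps-1)\int_a^{a+W}\sum_{k=1}^{T-1}\Big(1-\frac kT\Big)p_k\ \ge\ \sigma_T\,(\tau W-T\delta W-2\tau s).
\end{equation}

The integrand equals $\Pr[K\ge1]-\E K/T$. At $u=i+\vartheta$ we have $\Pr[K\ge1]\le\tau(i+1)$ and $\E K/T\ge\tau(u-s)$. So the integrand is at most $\tau(s+1-\vartheta)$, and the integral is at most $\tau W(s+1/2)$. Substituting this in~\eqref{sum:eq} and dividing by $(e^\eps-1)\tau W$ completes the proof.
\end{proof}

\end{document}
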